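\documentclass[aps,pra,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\ez}{\mathbf{e}_z}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The quartic detuning law for two Rydberg-blockaded qubits:\\
A one-vector proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider time-optimal control of the two effective two-level systems that describe a pair of globally driven atoms under perfect Rydberg blockade. Astolfi, Jandura and Pupillo showed that, along every normal extremal of the Pontryagin Maximum Principle, the laser detuning moves like a particle in a quartic potential. We give a short proof of this theorem, with the same explicit coefficients. In the frame of the laser, the three components of a single costate vector can be read off one after another from the detuning, and the quartic law says that this vector has constant length. We also show that no abnormal extremal realizes the simultaneous excitation of both systems or the controlled-Z gate, so that the law governs every extremal of these two problems.
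\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal control theory asks how to reach a target at the least cost. In quantum computing the cost is often the duration of an operation, since errors accumulate while it runs. The Pontryagin Maximum Principle (PMP) \cite{Pontryagin,Agrachev,Boscain} restricts the search for the fastest operation to a family of trajectories called extremals, which are either \emph{normal} or \emph{abnormal}. In favorable cases this family can be described by a scalar ordinary differential equation (ODE) with a few free constants.

Neutral atoms in the Rydberg blockade regime provide such a case. Two atoms driven by one laser behave as two independent two-level systems (TLSs) with Rabi frequencies in the ratio $1:\sqrt2$ \cite{Levine}. Time-optimal pulses for this model were computed in Refs.~\cite{JP,Fromonteil}. Astolfi, Jandura and Pupillo \cite{AJP} then proved that the detuning $\Delta$ of every normal extremal satisfies $\frac12\dot\Delta^2+V(\Delta)=0$, where $V$ is a quartic polynomial whose coefficients they expressed through conserved quantities. Their proof puts two costate vectors in cylindrical coordinates, computes the cosine and the sine of the relative azimuth, eliminates this angle, and expands the resulting polynomial identity. The second-order form of the ODE had been found earlier by Boozer \cite[Sec.~VI]{Boozer}, for unitary synthesis on two spins with unequal couplings. He compares the Euler--Lagrange equations of a constrained action with the second-order Schr\"odinger equations and then eliminates the time-dependent multipliers.

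In this work we show that neither elimination is needed. (i) For a normal extremal, the first costate vector has the components
\begin{equation}\label{eq:key}
\big(\Delta^2+A,\;-2\dot\Delta,\;2C-2\Delta\big)
\end{equation}
in the frame of the laser, with $A$ and $C$ constant. The third component comes from the maximum condition, the second is the derivative of the third, and the first has derivative $2\Delta\dot\Delta$. The constancy of the length of this vector is the theorem of Ref.~\cite{AJP}. (ii) For an abnormal extremal with continuous laser phase we recover the constant detuning of Ref.~\cite{AJP}, and we also treat discontinuous phases. (iii) We exclude abnormal extremals in both model problems of Ref.~\cite{AJP}. For the controlled-Z (CZ) gate, that reference showed them to be slower than a numerically computed pulse; a parity argument shows that there are none. The proof of (i) does not use (ii) or (iii).

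Several ingredients come from earlier work. The costate vectors, their conserved lengths and the two linear relations for their vertical components are those of Ref.~\cite{AJP}, and are proved again below. The integration that produces $\Delta^2+A$ has a counterpart in Eq.~(88) of the arXiv version of Ref.~\cite{Boozer}. Conserved quantities assembled as in Eq.~\eqref{eq:key} are classical for elastic curves, with curvature in place of detuning \cite{LangerSinger}, and such curves are known to arise in the optimal rolling of spheres \cite{Jurdjevic,JZ}. Our contribution is to identify Eq.~\eqref{eq:key} with a single costate, which yields the first-order law with no auxiliary angles and no second-order equation.

Section~\ref{sec:model} recalls the model, and Sec.~\ref{sec:OC} states the control problem and the PMP. In Sec.~\ref{sec:approach} we pass to the frame of the laser [Sec.~\ref{sec:frame}] and treat abnormal [Sec.~\ref{sec:abnormal}] and normal [Sec.~\ref{sec:normal}] extremals. A reader interested only in the main theorem can skip Sec.~\ref{sec:abnormal}.

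\section{From two atoms to two driven two-level systems}\label{sec:model}

Take two atoms with qubit levels $|0\rangle,|1\rangle$, and a laser of amplitude $\Omega(t)$ and phase $\varphi(t)$ that couples $|1\rangle$ to a Rydberg level $|r\rangle$ in both. Perfect blockade removes the state $|rr\rangle$. The laser then couples $|0\rangle_1:=|10\rangle$ only to $|1\rangle_1:=|r0\rangle$, and $|0\rangle_2:=|11\rangle$ only to $|1\rangle_2:=(|r1\rangle+|1r\rangle)/\sqrt2$. The state $|01\rangle$ evolves like $|10\rangle$, and $|00\rangle$ is stationary. In the basis $|0\rangle_k,|1\rangle_k$, the two TLSs $k=1,2$ have Hamiltonians
\begin{equation}\label{eq:H}
\begin{aligned}
H_k(\varphi)&=\tfrac12\sqrt{k}\,\Omega\;\bn(\varphi)\cdot\bsig,\\
\bn(\varphi)&=(\cos\varphi,-\sin\varphi,0),
\end{aligned}
\end{equation}
where $\bsig$ is the vector of Pauli matrices. The same Hamiltonians describe two separated clusters of one and two atoms \cite{Fromonteil}. The detuning is $\Delta=\dot\varphi$.

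\section{The optimal control problem}\label{sec:OC}

The state $(\psi_1,\psi_2)$ lies in the product $S^3\times S^3$ of two unit spheres of $\mathbb{C}^2$, with scalar product $\re\langle\cdot|\cdot\rangle$. It evolves by
\begin{equation}\label{eq:schroedinger}
\dot\psi_k=-iH_k\psi_k,\qquad \psi_k(0)=|0\rangle_k,
\end{equation}
and must reach a smooth target submanifold $\mathcal N$, possibly a point, in the least time $T>0$. The two model problems are \textbf{Case (i)}, simultaneous excitation,
\begin{equation}\label{eq:case1}
\mathcal N=\big\{(e^{i\alpha}|1\rangle_1,\,e^{i\beta}|1\rangle_2):\alpha,\beta\in\mathbb R\big\},
\end{equation}
and \textbf{Case (ii)}, the CZ gate up to single-qubit phases,
\begin{equation}\label{eq:case2}
\mathcal N=\big\{(e^{i\theta}|0\rangle_1,\,-e^{2i\theta}|0\rangle_2):\theta\in\mathbb R\big\}.
\end{equation}

We choose units in which the amplitude bound is $0\le\Omega\le1$. Taking the pulse area $\int\Omega\,dt$ as the new time shortens any pulse that is not at full amplitude. As in Ref.~\cite{AJP}, we therefore set $\Omega=1$. The control is a measurable function $\varphi(t)$, and identities involving it are understood almost everywhere.

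For this problem the PMP reads as follows \cite{Pontryagin}, \cite[Ch.~12]{Agrachev}.

\begin{theorem}[Pontryagin Maximum Principle]\label{thm:PMP}
If $\varphi$ is time-optimal, there are a constant $\chi_0\in\{0,-1\}$ and Lipschitz costates $\chi_1,\chi_2:[0,T]\to\mathbb C^2$, with $\re\langle\chi_k|\psi_k\rangle=0$, such that:
\begin{enumerate}
\item $\chi_0,\chi_1,\chi_2$ are not all zero;
\item $\dot\chi_k=-iH_k\chi_k$ for $k=1,2$;
\item for almost every $t$, the pseudo-Hamiltonian
\[
\mathcal H(\xi)=\chi_0+\sum_{k=1}^2\im\langle\chi_k|H_k(\xi)|\psi_k\rangle
\]
satisfies $\mathcal H(\varphi(t))=\max_\xi\mathcal H(\xi)=0$;
\item $(\chi_1(T),\chi_2(T))$ is orthogonal to the tangent space of $\mathcal N$ at the final state.
\end{enumerate}
\end{theorem}

The adjoint equation in Condition 2 coincides with the Schr\"odinger equation because $-iH_k$ is skew-adjoint. A trajectory ending on $\mathcal N$, together with such costates, is an \textbf{extremal}. It is \textbf{normal} if $\chi_0=-1$ and \textbf{abnormal} if $\chi_0=0$. Everything below is deduced from this definition. Theorem~\ref{thm:PMP} serves only to guarantee that time-optimal pulses are among the extremals.

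\section{The one-vector approach}\label{sec:approach}

\subsection{From the PMP to the frame of the laser}\label{sec:frame}

Define the costate vectors
\[
\bv_k=\im\langle\chi_k|\bsig|\psi_k\rangle\in\mathbb R^3 .
\]
Since $i[\bn\cdot\bsig,\bsig]=2\,\bn\times\bsig$, Eq.~\eqref{eq:schroedinger} and Condition 2 give the Bloch equation $\dot\bv_k=\sqrt k\,\bn\times\bv_k$. In particular, the lengths $r_k=|\bv_k|$ are constant.

Let $\bmm=\ez\times\bn$, and let $(x_k,y_k,z_k)$ be the components of $\bv_k$ in the orthonormal frame $(\bn,\bmm,\ez)$, which we call the frame of the laser. Write $\bv_k^\perp=\bv_k-z_k\ez$. The horizontal and vertical parts of the Bloch equation are
\begin{equation}\label{eq:bloch}
\dot\bv_k^\perp=-\sqrt k\,z_k\,\bmm,\qquad \dot z_k=\sqrt k\,y_k .
\end{equation}

With $\mathbf S=\bv_1^\perp+\sqrt2\,\bv_2^\perp$ we have $\mathcal H(\xi)=\chi_0+\frac12\bn(\xi)\cdot\mathbf S$. Condition 3 thus says $\bn\cdot\mathbf S=|\mathbf S|=-2\chi_0$, that is,
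\begin{equation}\label{eq:max}
\bv_1^\perp+\sqrt2\,\bv_2^\perp=-2\chi_0\,\bn .
\end{equation}
The $\bmm$-component of this identity is $y_1+\sqrt2\,y_2=0$. By Eq.~\eqref{eq:bloch}, there is therefore a constant $C$ with
\begin{equation}\label{eq:C}
z_1+z_2=C .
\end{equation}

\subsection{Abnormal extremals}\label{sec:abnormal}

Let $\chi_0=0$. We first determine the pulse and then show that it misses both model targets.

Differentiating Eq.~\eqref{eq:max} gives $z_1+2z_2=0$, so $z_1$ is constant by Eq.~\eqref{eq:C}. Hence $b=|\bv_1^\perp|$ is constant and $y_1=\dot z_1=0$.

We claim that $b>0$. Otherwise Eq.~\eqref{eq:bloch} gives $z_1=0$, and then $\bv_1=\bv_2=0$. But the Cartesian components of $\bv_k$ are the coordinates of $\chi_k$ in the orthonormal basis $-i\sigma_\mu\psi_k$, $\mu=x,y,z$, of the tangent space of $S^3$. Both costates would vanish, against Condition 1.

We may thus write $\bv_1^\perp=b\,\bn(\vartheta)$ with a Lipschitz angle $\vartheta(t)$. Since $y_1=0$, we have $\bn(\varphi)=\epsilon\,\bn(\vartheta)$ for a measurable sign $\epsilon(t)=\pm1$. Equation~\eqref{eq:bloch} becomes $\dot\vartheta=\epsilon\delta$, with the constant $\delta=z_1/b$. Therefore
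\begin{equation}\label{eq:abnormal}
e^{i\varphi(t)}=\epsilon(t)\,e^{i[\vartheta_0+\delta s(t)]},\qquad s(t)=\int_0^t\epsilon\,dt' ,
\end{equation}
where $\vartheta_0=\vartheta(0)$. If $\varphi$ is continuous, then $\epsilon$ is constant and so is $\Delta=\epsilon\delta$.

Changes of sign only make the state retrace its path. Indeed, let $\tilde\psi_k(s)$, $s\in\mathbb R$, solve Eq.~\eqref{eq:schroedinger} with the linear phase $\vartheta_0+\delta s$. By the chain rule and uniqueness, $\psi_k(t)=\tilde\psi_k(s(t))$. The ground-state amplitude $a_k$ of $\tilde\psi_k$ obeys $a_k''=i\delta a_k'-\frac k4a_k$, with $a_k(0)=1$ and $a_k'(0)=0$. This gives Rabi's formula
\begin{equation}\label{eq:rabi}
a_k=e^{i\delta s/2}\Big(\cos\frac{\omega_ks}{2}-i\frac{\delta}{\omega_k}\sin\frac{\omega_ks}{2}\Big),
\end{equation}
where $\omega_k=\sqrt{k+\delta^2}$. We evaluate it at $s=s(T)$.

\subsubsection*{\textbf{Case (i)}: An irrationality obstruction}

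The target \eqref{eq:case1} requires $a_1=a_2=0$. By Eq.~\eqref{eq:rabi}, this forces $\delta=0$ and makes both $s$ and $\sqrt2\,s$ odd multiples of $\pi$. As in Ref.~\cite{AJP}, the irrationality of $\sqrt2$ rules this out.

\subsubsection*{\textbf{Case (ii)}: A parity obstruction}

The target \eqref{eq:case2} requires $|a_k|=1$ and $a_2=-a_1^2$. The first condition gives $\omega_ks=2\pi l_k$ with $l_k\in\mathbb Z$, so $a_k=(-1)^{l_k}e^{i\delta s/2}$. The second then gives $e^{i\delta s/2}=(-1)^{l_2+1}$. Hence $\delta s=2\pi j$ for an integer $j$ with $j+l_2$ odd. The identity $2\omega_1^2=\omega_2^2+\delta^2$ now yields
\[
2l_1^2=l_2^2+j^2 ,
\]
whose left side is even and whose right side is odd. The lack of exact solutions for a phase gate made of one pulse of constant detuning was already noted in Ref.~\cite{Han}.

We have shown the following.

\begin{proposition}\label{prop:abnormal}
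Every abnormal extremal has a pulse of the form \eqref{eq:abnormal}, and has constant detuning if its phase is continuous. In \textbf{Cases (i)} and \textbf{(ii)} there are no abnormal extremals.
\end{proposition}

\subsection{Normal extremals}\label{sec:normal}

Let $\chi_0=-1$. We derive Eq.~\eqref{eq:key}, and with it the main theorem.

By Eq.~\eqref{eq:max}, $\bn$ is a linear function of $\bv_1$ and $\bv_2$, after a change on a null set of times. The Bloch equations thus form a closed polynomial system of ODEs. Their solution is smooth, so $\varphi$ can be chosen smooth, and $\dot\bn=-\Delta\,\bmm$.

Differentiating Eq.~\eqref{eq:max} with the help of Eq.~\eqref{eq:bloch} gives
\begin{equation}\label{eq:Delta}
z_1+2z_2=2\Delta .
\end{equation}
The components of $\bv_1$ now follow in turn:
\begin{align}
z_1&=2C-2\Delta, \label{eq:z}\\
y_1&=\dot z_1=-2\dot\Delta, \label{eq:y}\\
\dot x_1&=\dot\bn\cdot\bv_1=-\Delta y_1=2\Delta\dot\Delta . \label{eq:x}
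\end{align}
The first line combines Eqs.~\eqref{eq:C} and \eqref{eq:Delta}, and the last uses $\bn\cdot\dot\bv_1=0$. Thus $x_1=\Delta^2+A$ for a constant $A$, and $|\bv_1|^2=r_1^2$ reads
\begin{equation}\label{eq:pythagoras}
(\Delta^2+A)^2+4\dot\Delta^2+4(\Delta-C)^2=r_1^2 .
\end{equation}
This is the quartic law.

To express $A$ through the constants of Ref.~\cite{AJP}, note that $\sqrt2\,x_2=2-x_1$, $\sqrt2\,y_2=-y_1$ and $z_2=2\Delta-C$. Hence
\[
r_1^2-2r_2^2=4x_1-4+z_1^2-2z_2^2=4A-4+2C^2 .
\]
This completes the proof of the main theorem.

\begin{theorem}[Quartic law, Ref.~\cite{AJP}]\label{thm:main}
For the two TLSs \eqref{eq:H} with $\Omega=1$ and any target $\mathcal N$, the phase of a normal extremal agrees almost everywhere, modulo $2\pi$, with a smooth function. Its detuning satisfies
\[
\tfrac12\dot\Delta^2+V(\Delta)=0
\]
on $[0,T]$, with
\begin{equation}\label{eq:V}
V(\Delta)=\tfrac18\big[(\Delta^2+A)^2+4(\Delta-C)^2-r_1^2\big].
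\end{equation}
Here $r_k=|\bv_k|$ and $C=z_1+z_2$ are constant, and $4A=4-2C^2+r_1^2-2r_2^2$.
\end{theorem}

Equation~\eqref{eq:V} is exactly the potential $\sum_jc_j\Delta^j$ of Ref.~\cite{AJP}. One reads off $c_4=\frac18$, $c_3=0$, $c_1=-C$ and
\[
c_2=\frac{A+2}{4}=\frac{12-2C^2+r_1^2-2r_2^2}{16}.
\]
For the constant term, put $P=r_1^2-4C^2$ and $Q=2r_2^2-2C^2$, so that $4A=4+P-Q$. Then
\begin{align*}
128\,c_0&=(4+P-Q)^2-16P\\
&=(4-P-Q)^2-4PQ\\
&=(6C^2-r_1^2-2r_2^2+4)^2\\
&\qquad-8(4C^2-r_1^2)(C^2-r_2^2),
\end{align*}
which is the form given there.

Newton's equation is the one component of the Bloch equation that we have not yet written in the frame of the laser. Since $\dot\bmm=\Delta\,\bn$, we have $\dot y_1=\Delta x_1-z_1$, and inserting Eq.~\eqref{eq:key} gives $\ddot\Delta=-V'(\Delta)$. This involves no division by $\dot\Delta$, so it also covers constant detunings.

\subsubsection*{\textbf{Cases (i)} and \textbf{(ii)}: Boundary conditions}

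By Proposition~\ref{prop:abnormal}, Theorem~\ref{thm:main} applies to every extremal of the two model problems, and hence to every time-optimal pulse. The known boundary conditions \cite{Fromonteil,AJP} follow from Condition 4. The numbers $p_k=\im\langle\chi_k|\psi_k\rangle$ are constant, and $z_k$ equals $p_k$ when the $k$-th TLS is in its ground state and $-p_k$ when it is in its excited state.

In \textbf{Case (i)}, the tangent space of $\mathcal N$ is spanned by $(i\psi_1,0)$ and $(0,i\psi_2)$, so $p_1=p_2=0$. Thus $C=0$ and $V$ is even. In \textbf{Case (ii)}, it is spanned by $(i\psi_1,2i\psi_2)$, so $p_1+2p_2=0$. In both cases Eq.~\eqref{eq:Delta} gives $\Delta(0)=\Delta(T)=0$.

\subsubsection*{\textbf{General couplings}}

The proof of Theorem~\ref{thm:main} uses neither the initial state nor the target. It also covers the setting of Ref.~\cite{Boozer}, where the factors $\sqrt k$ are replaced by any two distinct couplings $g_k>0$. Equation~\eqref{eq:C} is unchanged, Eq.~\eqref{eq:Delta} becomes $g_1^2z_1+g_2^2z_2=2\Delta$, and $\dot z_1=g_1y_1$. The three steps \eqref{eq:z}--\eqref{eq:x} show that $g_1(g_2^2-g_1^2)\,\bv_1$ has components
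\[
\big(\Delta^2+A,\;-2\dot\Delta,\;g_1(g_2^2C-2\Delta)\big)
\]
for some constant $A$. Its constant length is again a quartic law for every normal extremal.

\section{Conclusion}

We have derived the quartic law for normal extremals of two Rydberg-blockaded qubits from the length of one costate vector. The second TLS is needed only to establish the feedback rule $\Delta=C-z_1/2$. After that, $\bv_1$ is a Bloch vector whose detuning is an affine function of its own vertical component. This is the structure of the self-trapping dimer, whose population difference is a well-known quartic oscillator \cite{Kenkre}. The argument also shows what is special about two TLSs: the two linear relations \eqref{eq:C} and \eqref{eq:Delta} determine two vertical components, but would not determine three. Selecting the constants and the duration that reach a given target fastest is a separate task, carried out numerically in Ref.~\cite{AJP}, and is not addressed here.

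\begin{thebibliography}{99}

\bibitem{Pontryagin}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes} (Interscience, New York, 1962).

\bibitem{Agrachev}
A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint} (Springer, Berlin, 2004).

\bibitem{Boscain}
U. Boscain, M. Sigalotti, and D. Sugny, Introduction to the Pontryagin Maximum Principle for quantum optimal control, PRX Quantum \textbf{2}, 030203 (2021).

\bibitem{Levine}
H. Levine \emph{et al.}, Parallel implementation of high-fidelity multiqubit gates with neutral atoms, Phys. Rev. Lett. \textbf{123}, 170503 (2019).

\bibitem{JP}
S. Jandura and G. Pupillo, Time-optimal two- and three-qubit gates for Rydberg atoms, Quantum \textbf{6}, 712 (2022).

\bibitem{Fromonteil}
C. Fromonteil, R. Tricarico, F. Cesa, and H. Pichler, Hamilton-Jacobi-Bellman equations for Rydberg-blockade processes, arXiv:2402.12956 (2024).

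\bibitem{AJP}
F. Astolfi, S. Jandura, and G. Pupillo, Pontryagin Maximum Principle for Rydberg-blockaded state-to-state transfers: A semi-analytic approach, arXiv:2512.13549 (2025).

\bibitem{Boozer}
A.~D. Boozer, Time-optimal synthesis of SU(2) transformations for a spin-1/2 system, Phys. Rev. A \textbf{85}, 012317 (2012); arXiv:1109.5412.

\bibitem{LangerSinger}
J. Langer and D.~A. Singer, The total squared curvature of closed curves, J. Differential Geom. \textbf{20}, 1 (1984).

\bibitem{Jurdjevic}
V. Jurdjevic, The geometry of the plate-ball problem, Arch. Ration. Mech. Anal. \textbf{124}, 305 (1993).

\bibitem{JZ}
V. Jurdjevic and J. Zimmerman, Rolling sphere problems on spaces of constant curvature, Math. Proc. Cambridge Philos. Soc. \textbf{144}, 729 (2008).

\bibitem{Han}
R. Han, H.~K. Ng, and B.-G. Englert, Implementing a neutral-atom controlled-phase gate with a single Rydberg pulse, arXiv:1407.8051 (2014).

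\bibitem{Kenkre}
V.~M. Kenkre and D.~K. Campbell, Self-trapping on a dimer: Time-dependent solutions of a discrete nonlinear Schr\"odinger equation, Phys. Rev. B \textbf{34}, 4959 (1986).

\end{thebibliography}

\end{document}
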